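# Two Half-Blind Encoders Suffice: The Complexity of Discovering Belief States

Claude

*Autonomous unpublished manuscript*

## Abstract

A Belief State Transformer holds a belief state once its objective is perfectly optimized. We ask when such an optimum can be found, and show that, up to quasi-polynomial time, parity-like correlations are the only obstacle. Take any distribution on sequences of length $T$ and any initial forward and backward encoders of width $d$. Suppose that whenever a prefix feature correlates with a suffix feature, the two show a total of $1/\kappa$ of that correlation to the opposite encoders. Each encoder may be blind to much of the state. We prove that the encoders can then teach each other an accurate recurrent model of width $2d$, whose forward encoding is an approximate belief state. This takes polynomially many gradients of the belief state objective and $(2\kappa d)^{O(\log T)}$ samples. The exponent is optimal for statistical query algorithms, and for all algorithms if noisy parity is hard. For well-conditioned sources, polynomial time suffices.

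## 1 Introduction

A sequence model that plans needs a summary of the past from which the entire future can be predicted. The Belief State Transformer (BST) of Hu et al. (2025) seeks such a belief state by training a prefix encoder and a suffix encoder together. Its authors prove that an ideal BST contains a belief state. They trace the failure of forward-only training to parity, and argue informally that a second encoder supplies the missing gradients. This leaves the computational question open. When can two imperfect encoders teach each other a belief state, and at what cost?

Some hypothesis is necessary, since noisy parity has a one-bit belief state and is believed to be hard to learn (Mossel and Roch, 2005). Spectral methods assume that given features of the past and given features of the future *each* reveal the whole state. Observability assumes this of the future alone. Neither describes two encoders that both miss something.

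In Section 2 we assume only that the defining symptom of parity is absent. In a parity, a prefix feature and a suffix feature are strongly correlated, yet neither correlates with anything the opposite encoder computes. We call encoders *complementary* when no such pair exists. We then give a procedure that alternates between the encoders on infilling problems of doubling length.

Section 3 shows that complementarity does not permit polynomial time. A parity can emerge so gradually that the hypothesis holds at every position, while detecting it requires precision $\kappa^{-\Omega(\log T)}$.

Section 4 proves the main result, that this is the worst case. For every distribution with complementary encoders, precision $(2\kappa d)^{-O(\log T)}$ suffices to learn both encoders and both heads. No mixing, observability or singular value assumption is needed.

Altogether, the parity diagnosis of Hu et al. has a converse, and we determine its cost up to a constant in the exponent.

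## 2 Complementary Encoders

### 2.1 Setting and Hypothesis

Let $P$ be a distribution on $\Sigma^T$, with $|\Sigma|=V$. Throughout, $\|\cdot\|$ is the sum of the absolute values of the entries of a vector, matrix or tensor. It is submultiplicative.

A *feature* is a function into $[-1,1]$. An *encoder of width $m$* is a function into $\{v\in\mathbb R^m:\|v\|\le1\}$. For scalar or vector functions $g$ of the prefix and $\psi$ of the suffix, put
$$H_t(g,\psi)=\mathbb E\big[g(x_{1:t})\,\psi(x_{t+1:T})^\top\big].$$
Thus $H_t$ is the prefix-by-suffix matrix of probabilities, and $H_t(g,\cdot)$ is a vector indexed by suffixes. The learner can evaluate initial forward and backward encoders $F_t,B_t$ of width $d$.

**Definition 1.** For $\kappa\ge1$, the encoders are *$\kappa$-complementary* if, for all $0<t<T$ and all features $g,\psi$,
$$|H_t(g,\psi)|\le\kappa\big(\|H_t(g,B_t)\|+\|H_t(F_t,\psi)\|\big).\tag{1}$$

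For example, consider a hidden Markov model (HMM) with state $s_t$ at the cut. Let $\Pi$ have columns $\mathbb E[F_t1\{s_t=s\}]$, and let $O$ have columns $\mathbb E[B_t\mid s_t=s]$. Suppose that
$$I=\Pi^\top X+YO,$$
where the entries of $X$ and the column norms of $Y$ are at most $\kappa$ in absolute value. We have $H_t(g,\psi)=\beta^\top\alpha$, with $\alpha_s=\mathbb E[g1\{s_t=s\}]$ and $\beta_s=\mathbb E[\psi\mid s_t=s]$. Inserting the identity between $\beta^\top$ and $\alpha$ gives (1).

Such $X,Y$ exist for some $\kappa$ exactly when $\ker O\subseteq\operatorname{range}\Pi^\top$. In words, whatever the backward encoder cannot see, the forward encoder already spans. Spectral learning instead needs both $\Pi$ and $O$ to have full column rank.

**Access to data.** A *statistical query* of tolerance $\tau$ returns the mean of a function $\Sigma^T\to[-1,1]$ to within $\tau$ (Kearns, 1998). Our procedure queries only moments $\mathbb E[G\,1\{x_{t+1}=o\}\,W^\top]$ and their sums, where $G$ encodes $x_{1:t}$ and $W$ encodes $x_{t+2:T}$.

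These moments are gradients of the BST objective at a one-token gap. Give the Next head logits $G^\top\Theta_oW$, and include a padding token that never occurs. At $\Theta=0$, the moment equals the gradient for the padding token minus the gradient for $o$.

### 2.2 Training by Gap Doubling

For positions $a<c$ and encoders $G,W$, define the *infilling tensor*
$$M(i,u,j)=\mathbb E\big[G_i(x_{1:a})\,1\{x_{a+1:c}=u\}\,W_j(x_{c+1:T})\big].$$
We approximate it by a product of small matrices, one for each token of $u$. Given a target error $\varepsilon\in(0,1)$, set
$$D=20000\,\kappa^2d^6,\qquad e_\ell=\varepsilon D^{\,\ell-\lceil\log_2T\rceil}.$$
Every array of moments is estimated to within $e_0$ in norm. The routine Select, given in Lemma 3, extracts from a fitted tensor a few features that approximately span one of its sides.

> **Algorithm 1.** $\mathrm{Fill}_\ell(a,c,G,W)$, for $c-a\le2^\ell$.
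>
> If $c=a+1$, estimate $M$ directly and return it. Otherwise let $b=\lfloor(a+c)/2\rfloor$ and $e=e_{\ell-1}$.
>
> 1. *Teach the forward side.* From $\mathrm{Fill}_{\ell-1}(a,b,G,B_b)$, select prefix features $g_1,\dots,g_d$. Set $G'=(g_1/2d,\dots,g_d/2d,\ F_b/2)$.
> 2. *Teach the backward side.* From $\hat R=\mathrm{Fill}_{\ell-1}(b,c,G',W)$, select suffix features $\psi_1,\dots,\psi_{2d}$. Set $W'=(\psi_1,\dots,\psi_{2d})/2d$.
> 3. *Refit the left half.* Compute $\hat L=\mathrm{Fill}_{\ell-1}(a,b,G,W')$.
> 4. *Join.* Estimate $C=H_b(G',W')$ by $\hat C$. Let $J$ be the pseudoinverse of $\hat C$ after discarding singular values below $e$. Return $\hat LJ\hat R$.

The call $\mathrm{Fill}_{\lceil\log_2T\rceil}(0,T,1,1)$ returns $\hat P(x)=A_1(x_1)\cdots A_T(x_T)$. Each matrix has at most $2d$ rows and columns.

### 2.3 Inference

The trained encoders are the recurrences
$$F^\star(x_{1:t})=A_1(x_1)\cdots A_t(x_t),\qquad B^\star(x_{j:T})=A_j(x_j)\cdots A_T(x_T).$$
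Write $\bar A_s=\sum_oA_s(o)$. Given the encodings and the positions $t,j$, the Next and Prev heads score a token $o$ by
$$F^\star A_{t+1}(o)\bar A_{t+2}\cdots\bar A_{j-1}B^\star\qquad\text{and}\qquad F^\star\bar A_{t+1}\cdots\bar A_{j-2}A_{j-1}(o)B^\star.$$
Each head outputs the normalized positive part $\operatorname{nor}(\cdot)$ of its scores, or the uniform distribution if no score is positive. The triangle inequality gives, for $p\ge0$ and any $\hat p$,
$$\|p\|\cdot\|\operatorname{nor}(p)-\operatorname{nor}(\hat p)\|\le2\|p-\hat p\|.\tag{2}$$

## 3 Why Does Polynomial Time Fail?

Each level of Algorithm 1 loses a factor $D$ in accuracy. A loss of this form is unavoidable.

**Theorem 1 (Informal).** *There are HMMs with $2T$ states for which the last token of the prefix and the first token of the suffix are $\kappa$-complementary, but which cannot be learned from fewer than $2^{\sqrt T/2}$ statistical queries unless the tolerance is $\kappa^{-\Omega(\log T)}$. If noisy parity is hard, no algorithm learns them in polynomial time.*

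Appendix A.1 has the formal statement and proof. In the construction, two tokens at distance $\ell$ are correlated through a secret parity of the tokens between them. The strength of the correlation grows like $(\ell/T)^{p-1}$. Short parities are therefore too faint to measure, and long ones are too numerous to search.

Nevertheless, each piece of information passes from the view of the forward encoder into the view of the backward encoder without being hidden from both. An extension lemma shows that this handover costs only $\kappa=O(T^218^p)$. Taking $p$ of order $\log\kappa$ gives the bound.

## 4 Analysis of Gap Doubling

### 4.1 Discovering the Belief State

We count arithmetic operations and encoder evaluations, and treat the singular value decomposition as a polynomial-time primitive.

**Theorem 2.** *Let $P$ be any distribution with $\kappa$-complementary encoders of width $d$. Algorithm 1 makes $\operatorname{poly}(T,d,V,\log(\kappa/\varepsilon))$ operations and efficiently computable queries, of tolerance*
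$$\tau=\frac{\varepsilon}{4d^2V\,(20000\,\kappa^2d^6)^{\lceil\log_2T\rceil}}.$$
*Its output satisfies the following.*

1. *$\|\hat P-P\|\le\varepsilon$.*
2. *For every pair of positions, each head is within expected distance $2\varepsilon$ of the true conditional distribution given the prefix and suffix.*
3. *For every $t$, the future can be sampled from $F^\star(x_{1:t})$ alone, within expected distance $2T\varepsilon$ of $P(\cdot\mid x_{1:t})$.*

*From independent samples, this takes time $(2\kappa d)^{O(\log T)}\operatorname{poly}(V,1/\varepsilon,\log(1/\delta))$ and succeeds with probability $1-\delta$.*

The proof uses three lemmas. Each has a mirror version with prefixes and suffixes exchanged. The first says that a prefix function which the backward encoder cannot see can be replaced by the forward encoder.

**Lemma 1.** *For every function $g$ there is $\mu\in\mathbb R^d$ with $\|\mu\|_\infty\le\kappa\|g\|_\infty$ and*
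$$\|H_t(g-\mu^\top F_t,\cdot)\|\le\kappa\|H_t(g,B_t)\|.$$
*Consequently $\operatorname{rank}H_t\le2d$.*

*Proof.* Let $\mu$ range over the stated cube and $\psi$ over features. By the minimax theorem,
$$\min_\mu\max_\psi H_t(g-\mu^\top F_t,\psi)=\max_\psi\big[H_t(g,\psi)-\kappa\|g\|_\infty\|H_t(F_t,\psi)\|\big].$$
By (1), applied to $g/\|g\|_\infty$, the right side is at most $\kappa\|H_t(g,B_t)\|$.

The subspace $\{g:H_t(g,B_t)=0\}$ has codimension at most $d$. We have shown that $H_t$ maps it into the span of the $d$ rows of $H_t(F_t,\cdot)$. The rank bound follows. ∎

**Lemma 2.** *A matrix $N$ of rank $r$ satisfies $N=\sum_{k\le r}\xi_k\pi_k^\top N$ for some vectors with $\|\xi_k\|=1$ and $\|\pi_k\|_\infty\le1$.*

*Proof.* Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the column space of $N$, and extend the functionals by Hahn–Banach. ∎

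Applied to $H_t^\top$, with $B_t=(\pi_1,\dots,\pi_r)/r$, this shows that every source of rank $r$ has $r$-complementary encoders of width $r$. Among low-rank sources, Definition 1 is thus a condition on the initialization.

Now view an infilling tensor for $(a,b,G,W)$ as a matrix $L$ with rows $(i,u)$ and $m$ columns. A *table* $\pi$ assigns a number in $[-1,1]$ to each row. It defines a feature
$$g_\pi(x_{1:b})=\sum_iG_i(x_{1:a})\,\pi(i,x_{a+1:b}),\qquad\text{with}\qquad H_b(g_\pi,W)=\pi^\top L.$$
The next lemma is a form of the robust barycentric spanner (Awerbuch and Kleinberg, 2008; Mhammedi et al., 2023).

**Lemma 3 (Select).** *Suppose we can evaluate entries of $\hat L$, where $\|\hat L-L\|\le e\le1$. With $\operatorname{poly}(m,\log(1/e))$ moment estimates of accuracy $e$, we can find features $g_1,\dots,g_m$ with the following property. For every table $\pi$, some $\lambda\in[-2,2]^m$ satisfies*
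$$\Big\|H_b\Big(g_\pi-\sum_k\lambda_kg_k,\ W\Big)\Big\|\le8me.$$

*Proof.* Maintain a basis $y_1,\dots,y_m$ of $\mathbb R^m$ with $\|y_k-H_b(g_k,W)\|\le4e$. Start with $g_k=0$ and with $e$ times the standard basis. Let $w_1,\dots,w_m$ denote the current dual basis.

For each $k$, take $\pi=\operatorname{sign}(\hat Lw_k)$ and estimate $\pi^\top L$ by $\hat z$. Put $y=\hat z+3ev$, where $v$ is a signed coordinate vector with $\langle v,w_k\rangle=\|w_k\|_\infty$. Then
$$\langle y,w_k\rangle\ge\pi^\top Lw_k+2e\|w_k\|_\infty\ge\|\hat Lw_k\|+e\|w_k\|_\infty\ge\|Lw_k\|.$$
If $\langle y,w_k\rangle>2$, replace $(g_k,y_k)$ by $(g_\pi,y)$ and repeat.

A replacement at least doubles the absolute determinant of the basis, which starts at $e^m$ and never exceeds $5^m$. So there are at most $m\log_2(5/e)$ replacements.

At termination, $\|Lw_k\|\le2$ for all $k$. For any table, $\pi^\top L=\sum_k\lambda_ky_k$ with $\lambda_k=\pi^\top Lw_k\in[-2,2]$. Replacing each $y_k$ by $H_b(g_k,W)$ costs at most $8me$ in total. ∎

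*Proof of Theorem 2.* We show by induction that $\mathrm{Fill}_\ell$ has error at most $e_\ell$, for all encoders $G,W$ of width at most $2d$. Direct estimates have error at most $4d^2V\tau=e_0$. Consider a call that recurses, and assume its three subcalls have error at most $e=e_{\ell-1}$. Let $L,R,M$ be the true tensors of step 3, step 2 and the call itself. Put $\Lambda=32\kappa d^3$.

**The new forward encoder spans the left half.** Fix a table $\pi$. Lemma 3 gives $g=g_\pi-\sum_k\lambda_kg_k$ with $\|g\|_\infty\le3d$ and $\|H_b(g,B_b)\|\le8de$. Apply Lemma 1 to $g$, and set $\theta=(2d\lambda,2\mu)$. We obtain
$$\|H_b(g_\pi-\theta^\top G',\cdot)\|\le8\kappa de,\qquad\|\theta\|_\infty\le6\kappa d.\tag{3}$$
Although step 1 used only $B_b$, this bound holds against every suffix feature.

Let $N$ have entries $\mathbb E[G_i1\{x_{a+1:b}=u\}1\{x_{b+1:T}=y\}]$, with rows $(i,u)$ and columns $y$. Its rank is at most $2d$, and $\pi^\top N=H_b(g_\pi,\cdot)$. Apply (3) to each table from Lemma 2. This gives a matrix $X$ with
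$$\|X\|\le24\kappa d^3,\qquad\|N-XH_b(G',\cdot)\|\le16\kappa d^2e.$$
Multiplying on the right by a suffix encoder cannot increase the norm. Use the encoders $W'$ and $(1\{x_{b+1:c}=v\}W_j)_{v,j}$ to get
$$\|L-XC\|\le\Lambda e,\qquad\|M-XR\|\le\Lambda e,\qquad\|X\|\le\Lambda.$$

**The new backward encoder spans the right half.** The matrix $R$ has $2d$ rows. By the mirror of Lemma 3, each $R\pi$ is within $16de$ of $C\theta$ for some $\|\theta\|\le8d^2$. The mirror of Lemma 2 then gives $Y$ with
$$\|R-CY\|\le32d^2e\le\Lambda e,\qquad\|Y\|\le16d^3\le\Lambda.$$

**Joining is stable.** Write $\hat L=X\hat C+E_1$ and $\hat R=\hat CY+E_2$. The bounds above give $\|E_1\|,\|E_2\|\le3\Lambda e$ and
$$\|M-X\hat CY\|\le\|M-XR\|+\|X\|\,\|R-\hat CY\|\le3\Lambda^2e.$$
Next,
$$\hat LJ\hat R-X\hat CY=X(\hat CJ\hat C-\hat C)Y+X(\hat CJ)E_2+E_1(J\hat C)Y+E_1JE_2.$$
The four middle factors have spectral norms at most $e$, $1$, $1$ and $1/e$. The spectral norm bounds every entry, so $\|AZA'\|\le\|A\|\,\|Z\|_{\rm op}\|A'\|$. The right side therefore has norm at most $(1+3+3+9)\Lambda^2e$. The total error is at most $19\Lambda^2e\le De=e_\ell$. This completes the induction and proves claim 1.

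**Heads and belief state.** The scores of the heads are marginals of $\hat P$, and marginalization does not increase the error. Summing (2) over prefixes and suffixes proves claim 2.

For claim 3, generate $x_T,x_{T-1},\dots,x_{t+1}$ with the Prev head, as in Hu et al. This uses the prefix only through $F^\star$. By a hybrid argument, the errors of the at most $T$ steps add.

**Cost.** There are $O(3^{\lceil\log_2T\rceil})=O(T^2)$ calls. Evaluating a new encoder takes one evaluation of its parent, at most one of an initial encoder, and one matrix product over the interval. Parent chains have length $O(\log T)$, so every query is computable in polynomial time. Hoeffding's inequality, with fresh samples for each query, gives the final bound. ∎

### 4.2 Well-Conditioned Sources Take Polynomial Time

For $\sigma\le1$, call $P$ *$\sigma$-conditioned* if, for all $t$ and $g$, there is $g'$ with
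$$H_t(g',\cdot)=H_t(g,\cdot),\qquad\|g'\|_\infty\le\|H_t(g,\cdot)\|/\sigma.$$
This bounds the inverse of the isomorphism that $H_t$ induces from $\ell_\infty/\ker$ onto its row space in $\ell_1$. Taking adjoints shows that the condition is invariant under time reversal. It concerns the source alone, and the measured matrix $H_t(F_t,B_t)$ may still have lower rank than $H_t$.

**Theorem 3.** *If $P$ is $\sigma$-conditioned and the encoders are $\kappa$-complementary, then claims 1–3 of Theorem 2 can be achieved from independent samples, with probability $1-\delta$, in time $\operatorname{poly}(T,d,V,\kappa,1/\sigma,1/\varepsilon,\log(1/\delta))$.*

Appendix A.2 gives the proof. By Theorem 1, the dependence on $\sigma$ cannot be removed if noisy parity is hard.

## 5 Other related work

Spectral algorithms learn HMMs and predictive state representations when given past and future features both have full rank (Mossel and Roch, 2005; Hsu et al., 2012; Hefny et al., 2015). One-sided assumptions have also been studied. Langford et al. (2009) prove consistency for invertible models, given perfect regression. Jin et al. (2020) obtain polynomial sample complexity under observability, without an efficient algorithm. Filter stability gives quasi-polynomial algorithms whose exponent is polynomial in the inverse observability (Golowich et al., 2023). Observability is the case $X=0$ of the HMM criterion in Section 2.1, whereas our results allow both sides to be deficient. Kumar et al. (2026) give a statistical query algorithm under a different assumption, finite Markov length.

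Low-rank sources can be learned without initial encoders when conditional queries are allowed (Kakade et al., 2023; Liu and Moitra, 2024). We have only passive samples. Lemma 5 borrows the idea of solving a convex program over the whole prefix from the query algorithm of Golowich et al. (2025).

Step 4 of Algorithm 1, and its error recursion on a balanced tree, follow the analysis of tensor-train cross approximation (Savostyanov, 2014; Osinsky, 2019; Qin et al., 2022). Those results assume access to tensor entries and suitable interpolation sets. Here the difficulty is to discover such sets from samples, which steps 1–3 do.

The lower bound uses the orthogonality method of Blum et al. (1994). Lemma 4 is a discrete relative of Sobolev extension theorems, and its binomial splitting is familiar from Daubechies' wavelet filters.

Bachmann and Nagarajan (2024) introduced the star graph task that motivated the BST. Huang et al. (2026) analyze multi-token training on that task for a two-layer transformer. Our theorems concern general sources, with a training procedure designed for the purpose.

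## 6 Conclusion

Neither encoder has to reveal the state. If no correlation is hidden from both, they can teach each other a compact belief state. The worst-case cost is quasi-polynomial, with exponent $\Theta(\log T)$, and it becomes polynomial for well-conditioned sources.

Two limitations remain. Algorithm 1 consumes gradients of the BST objective, but it is not stochastic gradient descent on a transformer. Also, complementarity forces rank at most $2d$, so star graphs with long paths are outside its scope at small width.

## Appendix A: Remaining Proofs

### A.1 Proof of Theorem 1

**Theorem 4.** *There is $c_0>0$ such that the following holds for all large $T$ and all $T^6\le\kappa\le2^{T^{1/3}}$. There is a family of time-inhomogeneous HMMs, with $2T$ states and $8T^2$ tokens emitted on transitions, for which the one-hot encodings of $x_t$ and $x_{t+1}$ are $\kappa$-complementary. Say that a learner succeeds if, for every member $P$, it outputs $Q$ with $\|Q-P\|\le T^{-5}$ with probability at least $2/3$.*

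*(a) A successful statistical query learner with tolerance at least $\kappa^{-c_0\log T}$ makes at least $2^{\sqrt T/2}$ queries.*

*(b) Let $\kappa=T^6$. Suppose a learner succeeds from samples in time $T^{c_0\log T}$, with $Q$ evaluable in that time. Then random parities on $n=\lfloor\sqrt T\rfloor$ bits with noise rate $1/4$ can be distinguished from random labels in time $n^{O(\log n)}$.*

Here $d=8T^2\le\kappa$, so Theorem 2 matches these bounds up to the constant in the exponent.

Let $p=\lfloor\frac12\log_{18}\kappa\rfloor$, so that $2\le p\le n$. Let $Z$ be the shift on $\mathbb R^T$, with $(Za)_j=a_{j-1}$ and $(Za)_1=0$. Put
$$S=(I-Z)^{-p}\Big/\binom{T+p-2}{p-1}.$$
This matrix is lower triangular, with
$$S_{ji}=\prod_{m=1}^{p-1}\frac{j-i+m}{T-1+m}\in[0,1]\qquad(j\ge i).$$

**Lemma 4 (Extension).** *For every $a\in\mathbb R^T$ and every $t$, there is $a'$ agreeing with $a$ in the first $t$ coordinates such that*
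$$\|a'\|_\infty\le2\cdot18^p\|a\|_\infty,\qquad\|Sa'\|_\infty\le2\cdot18^p\max_{j\le t}|(Sa)_j|.$$

*Proof.* Scale so that $\|a\|_\infty=1$. Put $Y=(I-Z)^{-p}a$ and $y=\max_{j\le t}|Y_j|$. If $y\le1$, truncate $Y$ to its first $t$ coordinates and apply $(I-Z)^p$. The result is a valid $a'$.

Otherwise let $\gamma=y^{-1/p}$, and define the commuting lower triangular matrices
$$\Omega=I-(1-\gamma)Z,\qquad\mathsf{Lo}=\gamma Z\Omega^{-1},\qquad\mathsf{Hi}=(I-Z)\Omega^{-1}=I-\mathsf{Lo}.$$
As operators on $\ell_\infty$, the matrices $\Omega^{-1}$, $\mathsf{Lo}$ and $\mathsf{Hi}$ have norms at most $1/\gamma$, $1$ and $2$.

Every term in the expansion of $I=(\mathsf{Hi}+\mathsf{Lo})^{2p}$ contains $\mathsf{Hi}^p$ or $\mathsf{Lo}^p$. Hence $I=\alpha\,\mathsf{Hi}^p+\beta\,\mathsf{Lo}^p$, with $\alpha,\beta$ lower triangular and of operator norm at most $9^p$. It follows that
$$u:=\Omega^pY=\alpha a+\gamma^p\beta Z^pY,$$
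so $|u_j|\le2\cdot9^p$ for $j\le t$.

Let $u'$ be the truncation of $u$ to these coordinates, and set $a'=\mathsf{Hi}^pu'$. Since $\mathsf{Hi}^pu=a$, triangularity gives the required agreement. Also $\|a'\|_\infty\le2\cdot18^p$. Finally, $(I-Z)^{-p}a'=\Omega^{-p}u'$ has sup norm at most $2\cdot9^py$. ∎

*Proof of Theorem 4.*

**The source.** A token is $x_t=(\omega_t,\rho_t,\zeta_t,i_t,j_t)\in\{\pm1\}^3\times[T]^2$. Extend a key $k\in\{0,1\}^n$ periodically, and put $\chi_t=\zeta_t^{k_t}$. With $c=1/(2T)$, define
$$w_t=\omega_t1\{i_t>t\}\,\mathbf e_{i_t},\qquad r_t=\rho_t1\{j_t<t\}\,S_{j_t,\cdot},\qquad M_t=\begin{pmatrix}1&cr_t\\cw_t&\chi_tI\end{pmatrix}.$$
Index the first row and column by $0$. Let $U$ be the uniform distribution, and set
$$P_k(x)=U(x)\,(M_T\cdots M_1)_{00}.$$
Expanding over families $\mathcal I$ of disjoint intervals $[s,t]$ with $s<t$ gives
$$\frac{P_k}{U}=\sum_{\mathcal I}\theta_{\mathcal I}\chi_{\mathcal I},\qquad\theta_{\mathcal I}=\prod_{[s,t]\in\mathcal I}c^2r_tw_s,\qquad\chi_{\mathcal I}=\prod_{[s,t]\in\mathcal I}\ \prod_{s<l<t}\chi_l.$$
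The empty family contributes $1$. Every other term has mean zero under $U$, and their absolute values sum to at most $(1+c^2)^{T^2/2}-1<1/7$. Thus $P_k$ is a distribution.

To see that it is an HMM, put $R_t=t/T$ and consider the cone $\{(z_0,z):\|z\|\le R_tz_0,\ z_0\ge0\}$. It is generated by the $2T$ vectors $(1,\pm R_t\mathbf e_i)$. The matrix $M_t$ maps cone $t-1$ into cone $t$, because $R_{t-1}+c\le R_t(1-cR_{t-1})$. Expand the image of each generator under $M_t/V$ in the next generators, with nonnegative coefficients. These coefficients sum to one over tokens and generators, so they are transition probabilities.

**Complementarity.** Fix a cut $t$, and write $(z_0,z)=M_t\cdots M_1\mathbf e_0$. The same expansion gives $|z_0|\le8/7$ at all times. Each step adds at most $8c/7$ to $\|z\|$, so $\|z\|\le1$. Likewise $\mathbf e_0^\top M_T\cdots M_{t+1}=(z_0',\lambda^\top S)$, with $|z_0'|\le8/7$ and $\|\lambda\|\le1$.

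Average these vectors under $U$ against features $g$ and $\psi$. Calling the averages $(a_0,a)$ and $(b_0,b^\top)$, we have
$$H_t(g,\psi)=b_0a_0+b^\top a,\qquad|b_0|\le2,\quad\|a\|_\infty\le1,\quad b^\top=\lambda^\top S,\quad\|\lambda\|\le1.$$
Pairing $g$ with the constant $1$ gives $a_0$. For $j\le t$, pairing it with $\rho_{t+1}1\{j_{t+1}=j\}$ gives $(c/T)(Sa)_j$. Pairing $\psi$ with $\omega_t\operatorname{sign}(b_{i_t})$ gives $(c/T)\sum_{i>t}|b_i|$. These test functions depend on a single token adjacent to the cut, so
$$|a_0|\le\|H_t(g,B_t)\|,\qquad\max_{j\le t}|(Sa)_j|\le2T^2\|H_t(g,B_t)\|,\qquad\sum_{i>t}|b_i|\le2T^2\|H_t(F_t,\psi)\|.$$
With $a'$ from Lemma 4, write
$$b^\top a=\lambda^\top Sa'+b^\top(a-a').$$
The first term is controlled by the second bound. The vector $a-a'$ is supported on $i>t$, so the other term is controlled by the third bound. This proves (1) with constant $8T^218^p\le\kappa$.

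Neither encoder suffices alone. For $2\le t\le T-2$, the feature $g=\omega_t1\{i_t=t+1\}$ has $H_t(g,B_t)=0$ but $H_t(g,\cdot)\ne0$. The feature $\psi=\rho_{t+1}1\{j_{t+1}=t\}$ has $H_t(F_t,\psi)=0$ but $H_t(\cdot,\psi)\ne0$.

**Separation.** Consider the function
$$\omega_1\rho_T\,1\{i_1=2,\ j_T=T-1\}\prod_{1<l<T}\chi_l.$$
Only the family $\{[1,T]\}$ can correlate with it. Its mean under $P_k$ is $c^2S_{T-1,2}/T^2\ge1/(8T^4)$. Its mean under $U$, or under any other key, is zero. All these distributions are therefore at distance at least $1/(8T^4)$ from each other.

**Short and long families.** Call a family *long* if one of its intervals has at least $n$ interior positions. In a shorter interval, a nonzero $r_tw_s$ requires $s<i_s\le j_t<t$, so
$$|r_tw_s|\le\Big(\frac{n+p}T\Big)^{p-1}\le\tau_0:=\Big(\frac2{\sqrt T}\Big)^{p-1}=\kappa^{-\Theta(\log T)}.$$
Hence $P_k/U=1+D_k+E_k$, where $D_k$ collects the long families, $|D_k|\le1/7$, and $|E_k|\le\exp(\tau_0/8)-1\le\tau_0/4$.

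For a long family, $\chi_{\mathcal I}$ is a product of variables $\zeta_l$ whose indices, reduced modulo $n$, form exactly the support of $k$. Since $\theta_{\mathcal I}$ does not involve $\zeta$, the functions $D_k$ are orthogonal under $U$.

**Part (a).** Choose $c_0$ so that the tolerance is at least $\tau_0$. Answer each query $\varphi$ by $\mathbb E_U\varphi$ whenever this is valid. By Bessel's inequality, $|\mathbb E_U\varphi D_k|>\tau_0/2$ for at most $1/(12\tau_0^2)$ keys. The answer is valid for all other keys.

By separation, the output produced from these answers is correct for at most one key. For a uniformly random key, a learner making $q$ queries thus succeeds with probability at most
$$2^{-n}\big(1+q/(12\tau_0^2)\big).$$
Since $\log(1/\tau_0)=O(T^{1/3}\log T)$, part (a) follows.

**Part (b).** For $k\ne0$, we simulate $U(1+D_k)$ from noisy parity samples. Draw all coordinates except $\zeta$ uniformly. By dynamic programming over endpoints, choose each nonempty family $\mathcal I$ with probability $2|\theta_{\mathcal I}|$, and no family with the remaining probability. Unless a long family was chosen, draw $\zeta$ uniformly.

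If a long family was chosen, draw parity samples until one has label $\operatorname{sign}\theta_{\mathcal I}$, and let $v\in\{\pm1\}^n$ be its input. Draw $\zeta$ uniformly, subject to the following constraint for each $m$: the product of $\zeta_l$ over interior positions $l\equiv m\pmod n$ equals $v_m$. Then $\zeta$ has density $1+\frac12\operatorname{sign}(\theta_{\mathcal I})\chi_{\mathcal I}$.

The overall law is $U(1+D_k)$, which is within $\tau_0/4$ of $P_k$. With random labels, the overall law is $U$.

For small $c_0$, the learner sees $o(1/\tau_0)$ samples, so it succeeds on the simulation with probability $2/3-o(1)$. When it does, the set $\{Q>U\}$ has more mass under the simulation than under $U$, by at least
$$\frac1{16T^4}-2T^{-5}-\tau_0.$$
With random labels the difference is zero. Polynomially many fresh samples distinguish the two cases. ∎

### A.2 Proof of Theorem 3

Call a suffix encoder $W_s$ *$K$-complete* if $\|H_s(g,\cdot)\|\le K\|H_s(g,W_s)\|$ for all $g$. Define completeness of prefix encoders symmetrically. We first prove a one-sided lemma, used only as a tool, and then build complete encoders from complementary ones. All estimates use fresh samples and a union bound.

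**Lemma 5.** *Given $K$-complete suffix encoders $W_1,\dots,W_T$ of width at most $m$, we can learn a distribution $Q$ with $\|Q-P\|\le\varepsilon$ in time $\operatorname{poly}(T,V,m,K,1/\varepsilon,\log(1/\delta))$. It can be evaluated in polynomial time without calling the encoders.*

*Proof.* Replace $W_s$ by $(1/2,W_s/2)$, and put $W_0=1/2$. By completeness, $H_s(g,W_s)\mapsto H_s(g,\cdot)$ is a well-defined linear map. Extend it by orthogonal projection. Then add a rank-one correction so that the image of every $v$ has entries summing to $2v_1$; the correction vanishes on the original domain. The resulting map $\Gamma_s$ has $\ell_2\to\ell_1$ norm at most $K'=O(K\sqrt m)$. In particular, $\Gamma_0(1/2)=P$.

For $0\le s<T$, let
$$\phi_s=\big(W_s,\ (1\{x_{s+1}=o\}W_{s+1})_{o\in\Sigma}\big).$$
Its dimension is at most $n=(m+1)(V+1)$. Write the blocks of a vector in this space as $v^\circ$ and $v^o$.

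The model consists of matrices $Z_s$. Each column is within Euclidean distance $\eta$ of $H_s(g,\phi_s)$ for some $g$. Initially $Z_s=\eta I$.

*Prediction.* Define $Q$ recursively. For $h=x_{1:t}$, let $z(h)=(z_0,\dots,z_t)$ be the solution of least Euclidean norm to
$$v_s=Q(x_{1:s})Z_sz_s,\qquad v_0^\circ=\tfrac12,\qquad v_s^\circ=v_{s-1}^{x_s}\quad(1\le s\le t).$$
The true moments $\bar v_s=H_s(1_{x_{1:s}},\phi_s)$ satisfy the last two conditions. Since $Z_s$ has full row rank, $\bar z_s=Z_s^+\bar v_s/Q(x_{1:s})$ is feasible.

Let $\hat p(ho)=2(v_t^o)_1$, and set $Q(\cdot\mid h)=(1-\eta)\operatorname{nor}(\hat p(h\,\cdot))+\eta/V$. For a full sequence, write $z(x)=z(x_{1:T-1})$.

*Training.* For each column $k$ of each $Z_s$, define the feature
$$g_{s,k}(h)=\mathbb E_{x\sim Q}\big[z_{s,k}(x)/\|z(x)\|_2\ \big|\ x_{1:s}=h\big].$$
Estimate $H_s(g_{s,k},\phi_s)$ to within $\eta$. To do so, take a data sequence, complete its prefix using $Q$, and evaluate $\phi_s$ on the original suffix. If some estimate $y$ has $\|Z_s^+y\|_2>1$, append it to $Z_s$ and repeat. Otherwise stop.

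Each new column at least doubles $\det(Z_sZ_s^\top)$ and has norm at most $3$. Hence the total number of columns is $J=O(Tn\log(n/\eta))$.

The least-norm solution is orthogonal to differences of feasible points, so $\|z\|_2=\langle z/\|z\|_2,\bar z\rangle$. Taking expectations under $Q$ cancels the denominators in $\bar z$. Since $\|Z_s^+\|_{\rm op}\le1/\eta$, at termination
$$\mathbb E_Q\|z(x)\|_2=\sum_{s,k}\big(Z_s^+H_s(g_{s,k},\phi_s)\big)_k\le2J.$$
Call $h$ *good* if $\|z(h)\|_2\le R:=8J/\varepsilon$. Restricting $z(x)$ gives a feasible point for each prefix of $x$. By Markov's inequality, all prefixes are good with $Q$-probability at least $1-\varepsilon/4$.

*Accuracy.* For a vector $\nu$ indexed by suffixes, let $\nu|_u(y)=\nu(uy)$. The map
$$\Delta_{s,o}v=\Gamma_{s+1}v^o-(\Gamma_sv^\circ)|_o$$
vanishes on every $H_s(g,\phi_s)$. Therefore $\|\Delta_{s,o}y\|\le2K'\eta$ for every column $y$ of $Z_s$. Telescoping gives
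$$\Gamma_{t+1}v_t^{x_{t+1}}-P|_{x_{1:t+1}}=\sum_{s\le t}(\Delta_{s,x_{s+1}}v_s)\big|_{x_{s+2:t+1}}.$$
Sum the entries of both sides. For good $h=x_{1:t}$, this yields
$$|\hat p(x_{1:t+1})-P(x_{1:t+1})|\le R\sum_{s\le t}Q(x_{1:s})\sum_{y\text{ column of }Z_s}\big\|(\Delta_{s,x_{s+1}}y)|_{x_{s+2:t+1}}\big\|.$$
Summed over all $x_{1:t+1}$, the right side is at most $\alpha=2RJVK'\eta$.

Couple $P$ and $Q$ token by token. By (2), they first differ immediately after a good prefix with probability at most $T(\alpha+\eta)$. Hence $\|P-Q\|\le2T(\alpha+\eta)+\varepsilon/2$. An inverse-polynomial $\eta$ makes this at most $\varepsilon$. ∎

*Proof of Theorem 3.*

**Complete encoders.** Put $K=12\kappa d$ and $e=\sigma/(16\kappa d)$. We construct $K$-complete suffix encoders from right to left, starting with $W_T=1$. Suppose $W_{t+1},\dots,W_T$ are available.

Let $P_0$ be the law of $x_{t+1:T}$. Let $P_i$ be its law after reweighting $P$ by $2+F_{t,i}$. We can sample $P_i$ by rejection. The later encoders are $K$-complete for all these laws, since the weight can be absorbed into $g$. Moreover,
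$$H_t(F_{t,i},\cdot)=\mathbb E[2+F_{t,i}]\,P_i-2P_0.$$
Lemma 5 therefore gives an evaluable approximation of $H_t(F_t,\cdot)$ with error at most $e$.

Select $\psi_1,\dots,\psi_d$ by the mirror of Lemma 3, and set $W_t=(\psi_1/2d,\dots,\psi_d/2d,\ B_t/2)$. The mirror of (3) applies to every suffix feature. Consequently, for all $g$,
$$\|H_t(g,\cdot)\|\le6\kappa d\,\|H_t(g,W_t)\|+8\kappa de\,\|g\|_\infty.$$
Replace $g$ by the function $g'$ supplied by $\sigma$-conditioning. The last term becomes at most half the left side, so $W_t$ is $K$-complete. Neither $K$ nor the cost of evaluating $W_t$ grows along the induction.

By symmetry we also obtain $K$-complete prefix encoders $G_t$, with $G_0=1$.

**The recurrent model.** Let $C_t=H_t(G_t,W_t)$ for $0<t<T$, and let $C_T=1$. Completeness on both sides gives $\operatorname{rank}C_t=\operatorname{rank}H_t$. Hence
$$H_t=H_t(\cdot,W_t)\,C_t^+\,H_t(G_t,\cdot).\tag{4}$$

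We next bound $C_t^+$. Any $w$ in the row space of $C_t$ equals $H_t(g,W_t)$ for some $g$ with $\|g\|_\infty\le K\|w\|/\sigma$. Apply Lemma 1 to the $K$-complementary pair $(G_t,0)$. It gives $w=\mu^\top C_t$ with $\|\mu\|_\infty\le K^2\|w\|/\sigma$. Thus $\|C_t^+\|_{\rm op}\le2dK^2/\sigma$.

Set $A_t(o)=\mathbb E[G_{t-1}1\{x_t=o\}W_t^\top]\,C_t^+$. By (4),
$$A_{s+1}(u_1)\cdots A_t(u_{t-s})=\mathbb E[G_s1\{x_{s+1:t}=u\}W_t^\top]\,C_t^+.$$
So the full product equals $P$. Every partial product has norm, summed over $u$, at most $\beta=\max_t\|C_t^+\|$. This is at least one and polynomially bounded.

Estimate the moments, and discard singular values of the estimated $C_t$ below $\sigma/(4dK^2)$. With inverse-polynomial accuracy this recovers the correct rank. Matrices of equal rank satisfy
$$\|A^+-B^+\|_{\rm op}\le3\|A^+\|_{\rm op}\|B^+\|_{\rm op}\|A-B\|_{\rm op}$$
(Wedin, 1973). We can therefore achieve $\sum_o\|\hat A_t(o)-A_t(o)\|\le\eta$ for any inverse-polynomial $\eta$.

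Expand the product of the $\hat A_t$ according to which factors are errors:
$$\|\hat P-P\|\le\sum_{k\ge1}\binom Tk\eta^k\beta^{k+1}=\beta\big((1+\beta\eta)^T-1\big).$$
This is at most $\varepsilon$ for $\eta=\varepsilon/(2T\beta^2)$. Claims 2 and 3 follow as in Theorem 2. ∎
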